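\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\kw}[1]{\textup{\textsf{#1}}}
\newcommand{\cell}{\operatorname{cell}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\new}{\mathit{new}}
\newcommand{\old}{\mathit{old}}

\begin{document}
\title{Approximating Optimal Control Envelopes:\\ A Stability Dichotomy for
Linear Plants without Undamped Oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating Optimal Control Envelopes}
\institute{}
\maketitle

\begin{abstract}
This paper determines when the optimal control envelope of a time-triggered
linear system can be approximated. The controller has finitely many actions,
an adversary picks the length of each control cycle, the safe set is bounded
and semialgebraic, and all data are rational. Plants consist of copies of a
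controllable system $r'=Ar+Ba$ together with constant-rate variables. If $A$
has no nonzero purely imaginary eigenvalue, then explicit envelopes that are
optimal up to an arbitrary safety margin can be computed for all such plants
if and only if $A$ is Lyapunov stable. The algorithm extends to contracting
polynomial dynamics. The impossibility holds for every controllable system
that is not Lyapunov stable, including the frictionless point mass, and needs
only a convex polytope as safe set and arbitrarily little timing jitter. No
algorithm separates problems won with a margin from problems lost with a
margin, and for one fixed problem no semialgebraic or decidable set
approximates the controllable states.
\keywords{Hybrid systems \and Control envelopes \and Differential game logic
\and Undecidability}
\end{abstract}

\section{Introduction}

A control envelope says which control actions may be taken in which states. It
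is used to monitor controllers that are too complex to verify, so it should be
safe, permissive, and given by formulas that can be evaluated at runtime.
Kabra, Laurent, Mitsch and Platzer~\cite{cesar} characterize the most
permissive envelope of a time-triggered system by a hybrid game, in which the
environment ends each control cycle at a moment of its choice. Their algorithm
CESAR derives explicit envelopes from this game. These are safe and often
optimal, but nothing bounds how much is lost when they are not.

The question behind that work is whether optimality and explicitness can be
had together, at least approximately. A natural requirement is that the
envelope be safe for the given model and permit everything that can be done
while keeping a distance $\varepsilon$ from the unsafe states. For linear
plants on bounded sets this looks attainable. Guarantees of this kind are
known for incrementally asymptotically stable plants with a periodic
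clock~\cite{gpt,girard}. They are also known in discrete time without any
stability, if the inputs or the dynamics may be perturbed~\cite{rt,liu}.

This paper shows that, for the model as given, the answer is determined by
Lyapunov stability. The one case left partly open is that of stable plants
with undamped oscillations. The obstruction is not a specially designed
matrix. \emph{Every} controllable linear system that is not Lyapunov stable
can serve as the memory of a computation, which the environment carries out
through small changes in timing and whose outcome decides safety.

\paragraph{Contributions.}
For finitely many actions, bounded semialgebraic safe sets and rational data,
this paper proves the following.
\begin{itemize}
\item Explicit $\varepsilon$-optimal envelopes are computable for plants made
of constant-rate variables and contracting polynomial dynamics, with no change
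to the actions or the latency (Theorem~\ref{thm:synth}).
\item They are not computable, and need not exist, for nine copies of any
controllable linear system that is not Lyapunov stable, together with
constant-rate variables. This holds for convex polytopes and arbitrarily small
jitter (Theorem~\ref{thm:hard}).
\item For linear plants without undamped oscillations these results form a
dichotomy (Theorem~\ref{thm:main}). With a periodic clock, the corresponding
decision problem is decidable on both sides of it
(Proposition~\ref{prop:periodic}).
\end{itemize}

\section{Background: Control Envelopes and Hybrid Games}

In differential game logic~\cite{dgl}, the optimal invariant and action guards
of~\cite{cesar} are
\[
I^{\rm opt}\equiv[((\cap_i\,\kw{act}_i);\kw{plant})^*]\,\kw{safe},
\qquad
G_i^{\rm opt}\equiv[\kw{act}_i;\kw{plant}]\,I^{\rm opt}.
\]
The controller chooses one of $m$ actions. The environment then runs the
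differential equations of \kw{plant} for any duration in $[0,T]$, where $T$ is
the \emph{latency}, and the cycle repeats. Here each action just assigns
constants to the control variables, and there is no evolution domain besides
the time bound. Action $i$ thus selects a vector field $f_i$, with flow
$\varphi_i^t$. A \emph{sample} is a state at which the controller chooses an
action.

Only the following description of the game is needed. A set $Y$ is a
\emph{controllable invariant} if every $x\in Y$ has an action $i$ with
$\varphi_i^{[0,T]}(x)\subseteq Y$. If \kw{safe} defines the set $S$, then
$I^{\rm opt}$ defines the largest controllable invariant $W(S)\subseteq S$,
and $G_i^{\rm opt}$ defines
$W_i(S)=\{x:\varphi_i^{[0,T]}(x)\subseteq W(S)\}$. Memory does not help the
controller, since the samples reachable under a safe strategy form a
controllable invariant.

\paragraph{The Dichotomy by Example.}
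Consider point masses $p'=v$, $v'=-\gamma v+a$ with rational friction
coefficient $\gamma\ge0$, together with constant-rate variables such as timers
and fill levels. If $\gamma>0$, a small velocity can only ever move a mass a
small distance, and nearly optimal envelopes can be computed. If $\gamma=0$,
as in the train dynamics of~\cite{cesar}, the controller can compare two
velocities, however small, by coasting until one mass has moved far. No safety
margin hides the result, and nearly optimal envelopes cannot be computed in
general.

\paragraph{Overview.}
For stable plants, time is cut into ticks, and the unfinished tick of each
action is carried over until that action is next used. Timing errors then do
not accumulate. For unstable plants, the environment stores counters in tiny
states and claims that a counter program accepts. The controller may challenge
any step by letting the instability amplify the error made in it. Challenges
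force the errors to be summable, which makes the simulation exact.

\section{Approach}

This section gives the definitions, constructions and results. All proofs are
in Appendix~\ref{app}.

\subsection{Problem Definition}

A \emph{problem} consists of polynomial vector fields $f_1,\dots,f_m$, a
latency $T>0$ and a bounded semialgebraic set $S$, all with rational
coefficients. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for its
operator norm. The set $S^{+\varepsilon}$ is the union of the closed
$\varepsilon$-balls centered in $S$, and $S^{-\varepsilon}$ consists of the
points whose closed $\varepsilon$-ball lies in $S$.

\begin{definition}
An \emph{explicit solution} consists of sets $I,G_1,\dots,G_m$, given by
quantifier-free formulas of real arithmetic, such that
\[
I\subseteq S,\qquad I\subseteq\textstyle\bigcup_iG_i,\qquad
\varphi_i^{[0,T]}(G_i)\subseteq I\quad\text{for all }i.
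\]
It is \emph{$\varepsilon$-optimal} if $W(S^{-\varepsilon})\subseteq I$ and
$W_i(S^{-\varepsilon})\subseteq G_i$ for all $i$.
\end{definition}

The lower bounds apply to two weaker goals. An
\emph{$\varepsilon$-approximation} is any set $Y$, invariant or not, with
$W(S^{-\varepsilon})\subseteq Y\subseteq W(S)$. In the \emph{gap problem}, one
is given a problem and a rational ball of radius $\varepsilon$. The ball is
promised either to lie in $W(S^{-\varepsilon})$ or to be disjoint from
$W(S^{+\varepsilon})$, and one must say which.

For rational matrices $A,B$, let $\mathcal P(A,B)$ be the class of problems in
which action $i$ has dynamics
\[
r_j'=Ar_j+Ba_{ij}\quad(j=1,\dots,k),\qquad y'=v_i .
\]
The number $k$, the dimension of $y$ and the constants $a_{ij},v_i$ are part
of the problem. The matrix $A$ is \emph{Lyapunov stable} if
$\sup_{t\ge0}\|e^{At}\|<\infty$. It has an \emph{undamped oscillation} if it
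has a nonzero purely imaginary eigenvalue.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $(A,B)$ be rational and controllable. The following are equivalent for
the class $\mathcal P(A,B)$.
\begin{enumerate}
\item[(a)] $A$ is Lyapunov stable.
\item[(b)] Every problem has a semialgebraic $\varepsilon$-approximation for
every $\varepsilon>0$.
\end{enumerate}
Each of the following implies (a), and is equivalent to (a) if $A$ has no
undamped oscillation.
\begin{enumerate}
\item[(c)] Every problem has an $\varepsilon$-optimal explicit solution for
every $\varepsilon>0$.
\item[(d)] Such a solution can be computed from the problem and a rational
$\varepsilon>0$.
\item[(e)] The gap problem is decidable.
\end{enumerate}
\end{theorem}

\subsection{Synthesis for Stable Plants}

A problem is \emph{semicontracting} if its state is
$x=(y,z)\in\R^{k_1}\times\R^{k_2}$, its dynamics are $f_i(x)=(v_i,h_i(y,z))$
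with constant $v_i$, and
\begin{equation}\label{eq:contract}
\langle z-\tilde z,\;h_i(y,z)-h_i(y,\tilde z)\rangle
\le-\lambda|z-\tilde z|_*^2\qquad\text{for all }i
\end{equation}
on a box containing $S^{+2}$. Here $\lambda>0$ is a given rational, and
$|\cdot|_*$ is the norm of a given rational inner product.

Take a tick $\delta=T/N$ with $N$ an integer, and a common denominator $D$ of
the entries of the $v_i$. Let
$\Lambda=(\delta/D)\Z^{k_1}\times\delta^2\Z^{k_2}$. For $\hat x\in\Lambda$,
obtain $\nxt_i(\hat x)\in\Lambda$ from $\hat x+\delta f_i(\hat x)$ by rounding
the $z$-part. For rational constants $C,\Gamma>0$, let $\cell(\hat x)$ be the
set of points
\begin{equation}\label{eq:cell}
\hat x+\sum_{j=1}^m s_jf_j(\hat x)+(o,e)
\end{equation}
with $s\in[0,\delta)^m$, $o\in[0,\delta/D)^{k_1}$ and
$|e|_*\le\delta(\Gamma-C\sum_js_j)$. The number $s_j$ is the unfinished tick
of action $j$.

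\begin{lemma}\label{lem:cell}
One can compute $C,\Gamma,\delta_0$ such that, for all $\delta\le\delta_0$,
$\hat x\in\Lambda\cap S^{+1}$, $x\in\cell(\hat x)$ and $i$,
\[
\varphi_i^{[0,\delta]}(x)\subseteq\cell(\hat x)\cup\cell(\nxt_i\hat x),
\qquad \varphi_i^\delta(x)\in\cell(\nxt_i\hat x).
\]
\end{lemma}

The synthesis algorithm has three steps.
\begin{enumerate}
\item Choose $\delta\le\delta_0$ so small that the cells of
$\Lambda\cap S^{+1}$ cover $S$ and have diameter at most $\varepsilon$, and
that each $\nxt_i$ maps $\Lambda\cap S$ into $S^{+1}$.
\item Compute the largest subset $V$ of the finite set
$\{\hat x\in\Lambda\cap S:\cell(\hat x)\subseteq S\}$ that satisfies
$V=\bigcup_iV_i$, where
$V_i=\{\hat x:\nxt_i^k\hat x\in V\text{ for }0\le k\le N\}$.
\item Return $I=\bigcup_{\hat x\in V}\cell(\hat x)$ and
$G_i=\bigcup_{\hat x\in V_i}\cell(\hat x)$.
\end{enumerate}
Quantifier elimination~\cite{tarski} decides the inclusions and turns the
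cells into explicit formulas.

\begin{theorem}\label{thm:synth}
For every semicontracting problem and rational $\varepsilon>0$, the algorithm
returns an $\varepsilon$-optimal explicit solution. For a fixed problem,
$O(\varepsilon^{-k_1-2k_2})$ cells suffice as $\varepsilon\to0$.
\end{theorem}

\subsection{Unstable Plants as Registers}

Now fix a rational controllable pair $(A,B)$ of dimension $n$ that is not
Lyapunov stable, and a rational jitter bound $\eta\in(0,1/2]$. Put
\[
T=1+\eta/2\le5/4,\qquad\theta=\min(\eta/4,\,1/128).
\]
A rational change of the unit of time replaces $(A,B)$ by $(hA,hB)$ and
rescales the rates and the latency. Take $h$ so small that the next lemma
holds and that, after the change, $\|A\|\le1/6$. Then $\|e^{At}\|\le2$ for
$|t|\le4$. A \emph{register} is a copy of $r'=Ar+Ba$.

\begin{lemma}[Holding]\label{lem:hold}
If $h$ is small enough, then for every $R_0$ there are a rational $R\ge R_0$
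and a finite set $U$ of rational inputs with which a controller of latency $T$
keeps $|r|\le R$ forever, from any state with $|r|\le R_0$.
\end{lemma}

The environment can set a register through timing alone.

\begin{lemma}[Writing]\label{lem:write}
There are $\rho\in(0,1/4]$ and rational inputs $a_1,\dots,a_L$, with
$|Ba_j|\le1/4$, such that every state of norm at most $\rho$ is reached from
$0$ by holding each $a_j$ in turn for some time $1+\delta_j$. Here
$|\delta_j|\le\theta$, $\sum_j\delta_j=0$, and $|r|\le1/4$ along the way.
\end{lemma}

A \emph{signal} is a solution $\R\to\R^n$ of $r'=Ar$. The \emph{content} of a
register is the signal that has the register's current value at the current
time. Contents do not change while the input is zero.

Some real generalized eigenspace $E$ of $A$, belonging to eigenvalues
$\mu,\bar\mu$, contains a signal $\xi$ that is unbounded for $t\ge0$. Then
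$\operatorname{Re}\mu\ge0$. Since $E$ has a real algebraic basis, $\xi(0)$ can
be taken real algebraic. Let $\pi$ be the spectral projection onto $E$.

\begin{definition}
Given a threshold $K$ and signals $e,d,d^-$, write $(e,d)\ll_td^-$ if there is
a $\tau\ge t$ such that $|e|,|d|\le4$ on $[t,\tau]$ and
$|\pi d^-(\tau)|\ge K$.
\end{definition}

This relation only involves values of order one, so it can be tested despite a
safety margin. Yet a chain of such tests, of any length, gives exact
information.

\begin{lemma}[Amplification]\label{lem:amp}
For every $\Delta>0$ there is an integer $K\ge1$ with the following property.
Suppose that $0\le t_{k+1}-t_k\le\Delta$ for $1\le k<N$, that
$|d_0(t_1)|\le4$, and that $(e_k,d_k)\ll_{t_k}d_{k-1}$ for $1\le k\le N$. If
\[
b\,d_0=\sum_{k=1}^Nb_ke_k\qquad\text{with } b\in\Z,\ |b_k|\le1,
\]
then $b=0$.
\end{lemma}

\subsection{Simulating a Counter Program}

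Consider programs with integer counters $c_0,\dots,c_3$. An instruction adds
$\pm1$ to a counter, asserts that a counter is zero, or jumps
nondeterministically to one of two instructions. A number $\nu\in\mathbb N$ is
\emph{accepted} if some run from $(\nu,0,0,0)$ reaches the final location with
all its assertions true.

Fix such a program whose set of accepted numbers is undecidable, as follows.
Its \emph{preamble} repeats ``decrement $c_0$, increment $c_1$'' any number of
times and then asserts $c_0=0$. After that $c_0$ is unused, and $c_1,c_2$
simulate a two-counter machine with undecidable halting set~\cite{minsky}.
Each zero test of that machine is guessed. The guess ``zero'' is asserted.
After the guess ``nonzero'' the counter is decremented, and then transferred
to $c_3$ and back as in the preamble. This is possible exactly when it is
nonnegative.

The simulation uses nine registers: counters $c_0,\dots,c_3$, units $u_0,u_1$,
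a scratch register $g$, and tolerances $d,\bar d$. Counter $c_j$ is measured
in the unit $u_{(j)}=u_{\min(j,1)}$. A \emph{protocol} is built from three
commands.
\begin{itemize}
\item $\kw{write}(r)$ lets the environment add a signal to register $r$. In
$\kw{write}(r,\pm\tilde r)$, the same signal is also added to $\tilde r$, with
the given sign.
\item $\kw{fork}$ continues with one of two commands.
\item $\kw{check}(\ell;\new,\old)$ takes a linear form $\ell$ in the registers
and two further registers. It runs $\kw{write}(\new)$, after which the
controller either \emph{proceeds} or \emph{challenges}.
\end{itemize}
A challenge runs $\kw{write}(r)$ for each register $r\notin\{\new,\old\}$ that
does not occur in $\ell$. If $\ell=g-u_{(j)}$, it also runs
$\kw{write}(g,u_{(j)})$. It then waits forever with zero input, and $\old$ is
called its \emph{watched} register. A challenge never changes the contents of
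$\ell$, $\new$ and $\old$.

Each instruction is translated to
$\kw{write}(g);\ \kw{check}(g;d,\bar d)$, followed by the commands below.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\toprule
Instruction & Commands\\
\midrule
$c_j:=c_j\pm1$ & $\kw{write}(g,\pm c_j);\ \kw{check}(g-u_{(j)};\bar d,d)$\\
assert $c_j=0$ & $\kw{check}(c_j;\bar d,d)$\\
jump & $\kw{check}(0;\bar d,d);\ \kw{fork}$\\
\bottomrule
\end{tabular}
\end{center}
Protocol $\Pi$ runs $\kw{check}(0;u_1,u_0);\ \kw{check}(0;\bar d,u_1)$ and
then the translated program, with $\kw{write}(u_0)$ inserted after the
preamble.

Protocol $\Pi_\nu$ has its input built in. It first writes each of the nine
registers and runs the same two checks. It then asserts that each counter is
zero, increments $c_0$ exactly $\nu$ times, and continues as $\Pi$ does.

\subsection{Encoding the Protocol in a Polytope}

\paragraph{Moves.}
A protocol becomes a finite directed graph, whose edges are called
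\emph{moves}. The constant-rate vector $y$ consists of \emph{tokens} and one
\emph{flag} $y_0$. Each node $q$ has a nominal value $y^q$ in which two tokens
are $1$ and the others are $0$. Distinct nodes have distinct pairs of tokens,
and the two ends of a move have disjoint pairs. A move $q\to\tilde q$ is an
action with $y'=y^{\tilde q}-y^q$. Unless stated otherwise, a node has flag
$0$ and two tokens of its own, and a move gives all registers zero input.

A \emph{pulse train} of length $l$ has fresh tokens
$\alpha_j,\bar\alpha_j,\beta_j,\bar\beta_j$ for $0\le j\le l$. It consists of
four paths of $l$ moves each, joined in sequence by single moves. The $j$th
nodes of the four paths have the token pairs
\[
(\alpha_j,\beta_j),\qquad(\alpha_j,\bar\beta_j),\qquad
(\bar\alpha_j,\beta_j),\qquad(\bar\alpha_j,\bar\beta_j).
\]
The last three paths let the environment undo the effect that its timing on
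the first has on the tokens. The commands are encoded as follows, and joined
by single moves.
\begin{itemize}
\item A \kw{write} is a pulse train of length $L$. Its first path applies
$a_1,\dots,a_L$ to the named registers, with the given signs.
\item A \kw{fork} is a pulse train of length $2$ whose first path has flags
$0,\frac12,0$. It is followed by a \emph{fork node}, whose two successors have
flags $-1$ and $1$. These lead on to the two continuations.
\item In a \kw{check}, the write is followed by a \emph{decision node} with
one move to proceed and one to challenge. A challenge ends in a cycle of two
\emph{waiting nodes}.
\item The final location is a node without outgoing moves.
\end{itemize}
Let $\Delta$ be twice a bound on the number of moves between consecutive
decision nodes. Take $K$ from Lemma~\ref{lem:amp}, put $R_1=2K+3$, and take
$R,U$ from Lemma~\ref{lem:hold} with $R_0=2R_1$. None of these constants
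depends on $\nu$. Write $p=(r,y)$, where $r$ now lists all nine registers, and
define the box
\[
X=\{p:\ |r|\le R,\ \ |y_0|\le T,\ \ \text{all tokens in }[-\tfrac12,2]\}.
\]

\paragraph{Escapes.}
The controller must win if the environment departs visibly from the protocol.
Call $p$ \emph{calm at $q$} or \emph{honest at $q$} if it meets the following
conditions. The last row applies only to waiting nodes.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
 & Calm & Honest\\
\midrule
$y$ & $|y-y^q|<1/8$ & $|y-y^q|\le1/16$\\
unwatched registers $r_j$ & $|r_j|<1$ & $|r_j|\le1/2$\\
watched register $r_j$ & $|r_j-\pi r_j|<1$ & $r_j\in E$, $|r_j|\le R+1$\\
\bottomrule
\end{tabular}
\end{center}
Let $H$ be the set of points honest at some node. Let $F$ be the set of
$p\in X$ with $|r|\le R_1$ that are calm at no node. The distance between
these compact sets has a positive lower bound depending only on $\pi$. Put
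$\Phi^t(r,y)=(e^{At}r,y)$, acting on each register. Then $\Phi^TF$ and
$\Phi^TH$ are at distance at least $4\omega$, for a rational $\omega>0$
independent of $\nu$.

Consider the cubes of a grid of side $\omega$ that meet $\{|p|\le R\}$.
Compute the distance of each to $\Phi^TH$ with error at most $\omega$, and keep
those for which the result is at least $2\omega$. The kept cubes $Q$ cover
$\Phi^TF$ and are at distance at least $\omega$ from $\Phi^TH$.

Add constant-rate variables $w$, $z_0$, and $z_Q$ for each kept cube. They
have rate zero under moves. Add two kinds of actions, in which all unlisted
rates and inputs are zero:
\begin{itemize}
\item $\kw{commit}_Q^\pm$, with $w'=1$ and $z_Q'=\pm1$;
\item $\kw{rest}_a^\pm$ for $a\in U^9$, with register inputs $a$ and
$z_0'=\pm1$.
\end{itemize}
Let $S_0$ be defined by
\begin{equation}\label{eq:safe}
p\in X,\qquad|z_0|\le w\le3T,\qquad
|z_Q|+\frac{\dist(p,Q)}{4R}\le\frac{T+w}2\quad\text{for all }Q.
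\end{equation}
Distance to a cube is a maximum of affine functions, so $S_0$ is a rational
convex polytope. So is the safe set $S=S_0^{+2\varepsilon}$. In what follows,
$\varepsilon>0$ is a sufficiently small rational, independent of $\nu$.

\begin{lemma}[Escape]\label{lem:escape}
\begin{enumerate}
\item[(i)] Every state with $p\in F$, $w=0$ and $z=0$ is in $W(S_0)$.
\item[(ii)] Let $p$ be honest at $q$, and $|w|,|z|\le\varepsilon$. Any action
other than a move out of $q$, held for time $(1-\varepsilon)T$, ends outside
$S^{+\varepsilon}$.
\end{enumerate}
\end{lemma}

\subsection{Inapproximability}

Let $x_0$ be the state in which $y$ is nominal for the first node and all
other variables are zero. In $\Pi$, obtain $x(\nu,\sigma)$ from $x_0$ by
setting $u_0=\sigma\xi(0)$ and $c_0=\nu\sigma\xi(0)$. Fix a sufficiently large
integer $C_0$. The \emph{start states for $\nu$} are:
\begin{itemize}
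\item in $\Pi$, the states $x(\nu,\sigma)$ with
$0<\sigma\le2^{-C_0(\nu+1)}$;
\item in $\Pi_\nu$, all states within $\varepsilon$ of $x_0$.
\end{itemize}

\begin{lemma}\label{lem:ctrl}
If $\nu$ is not accepted, all start states for $\nu$ lie in
$W(S^{-\varepsilon})$.
\end{lemma}

\begin{lemma}\label{lem:env}
If $\nu$ is accepted, then from every start state for $\nu$ the environment
can force a sample outside $S^{+\varepsilon}$, using only durations in
$[(1-\eta)T,(1-\varepsilon)T]$.
\end{lemma}

\begin{theorem}\label{thm:hard}
Let $(A,B)$ be rational and controllable, with $A$ not Lyapunov stable, and
let $0<\eta<1$. There are rationals $T,\varepsilon>0$ such that the following
hold for the problems in $\mathcal P(A,B)$ with nine copies of $(A,B)$,
latency $T$, and a convex polytope as safe set.
\begin{enumerate}
\item The gap problem with margin $\varepsilon$ is undecidable.
\item There is one problem for which no set $Y$ with
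$W(S^{-\varepsilon})\subseteq Y\subseteq W(S^{+\varepsilon})$ is
semialgebraic, or has decidable membership for real algebraic points.
\end{enumerate}
Both statements remain true if the cycle lengths are restricted to any set $J$
with $[(1-\eta)T,(1-\varepsilon)T]\subseteq J\subseteq[0,T]$.
\end{theorem}

In the first statement, the numbers of actions and of constant-rate variables
grow with the input. In the second they are fixed, but large.

\section{Examples and Consequences}

\paragraph{Closed Tracks.}
Suppose a vehicle on a bounded semialgebraic track chooses among finitely many
nonzero rational velocity vectors. No action is safe forever, so every bounded
fallback unrolling of CESAR is empty. Kabra et al.\ point out this limitation
with a race track example. Theorem~\ref{thm:synth} gives an
$\varepsilon$-optimal envelope for every $\varepsilon>0$.

\paragraph{Point Masses.}
The system $p'=v$, $v'=-\gamma v+a$ with $\gamma\ge0$ is controllable and has
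no undamped oscillation. It is Lyapunov stable exactly when $\gamma>0$. For
$\gamma=0$ its solutions are polynomial, so CESAR computes each of its
unrollings exactly. Nevertheless, on the problem of Theorem~\ref{thm:hard}(2),
no method that outputs formulas of real arithmetic is $\varepsilon$-optimal.

\paragraph{Periodic Clocks.}
Theorem~\ref{thm:hard} allows the jitter to be arbitrarily small. Standard
lattice and shadowing~\cite{pilyugin} arguments show that its first statement
needs some.

\begin{proposition}\label{prop:periodic}
Suppose that every cycle lasts exactly $T$, with safety required at all times.
If $A$ has no undamped oscillation, then the gap problem for $\mathcal P(A,B)$
is decidable, whether or not $A$ is Lyapunov stable.
\end{proposition}

\section{Related Work}

\paragraph{Control envelope synthesis}
as studied here, and the game characterization of its optimum, are
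from~\cite{cesar}. Later work treats general hybrid games~\cite{games} and
uses language models to find solutions~\cite{llm}. Theorem~\ref{thm:hard} is
independent of the method, so it limits these approaches too.

\paragraph{Approximation guarantees}
for periodically sampled, incrementally asymptotically stable switched systems
come from approximate bisimulation~\cite{gpt,girard}. Kido et
al.~\cite{kido} bound the effect of switching delays in that setting, and Le
Co\"ent et al.~\cite{euler} use Euler steps under one-sided Lipschitz
conditions such as~\eqref{eq:contract}. Carrying remainders is related to
digitization~\cite{hmp} and to the convex approximation game
of~\cite{minkowski}. Theorem~\ref{thm:synth} builds on these ideas. It adds
non-contracting variables and adversarial cycle lengths, at no cost in
latency.

Without stability, Rungger and Tabuada~\cite{rt} approximate maximal
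controlled invariant sets of discrete-time linear systems by relaxing both the
state and the input constraints. Liu~\cite{liu} obtains completeness up to an
added disturbance, in line with Fr\"anzle's results on noisy hybrid
systems~\cite{fraenzle}. Theorem~\ref{thm:hard} relies on exact dynamics and
inputs and is consistent with these results. It shows that, under jitter,
margins on the safe set, the initial state and the latency cannot replace
their relaxations.

\paragraph{Undecidability}
of exact bounded safety is known for Minkowski games and for discrete-time
control of bounded-rate multi-mode systems~\cite{minkowski}.
Monniaux~\cite{monniaux} proves that the existence of polyhedral invariants is
undecidable for linear programs. Closest in spirit are the robust
undecidability results of Henzinger and Raskin~\cite{hr}, which encode
computations by open constraints, and the inapproximability of weighted timed
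games by Guilmant and Ouaknine~\cite{go}. Those models have discrete locations
and exact guards. Letting one player challenge the other's simulation is a
standard device in timed games~\cite{bbr}, and the tokens imitate a Petri net.
What this paper adds is the use of an arbitrary instability to obtain exact
tests from coarse observations, their encoding in a single polytope, and the
resulting classification.

\section{Conclusion}

For plants composed of copies of a controllable linear system without undamped
oscillations and of constant-rate variables, on bounded safe sets, nearly
optimal explicit control envelopes can always be synthesized exactly when that
system is Lyapunov stable. In the unstable case, a complete method must
restrict the problems further or relax the model. For stable systems with
undamped oscillations, semialgebraic approximations of the controllable states
exist. Whether they can always be made invariant, and computed, is not settled
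here.

\appendix
\section{Proofs}\label{app}

\subsection{Stable Plants}

\paragraph{Proof of Lemma~\ref{lem:cell}.}
Write $x$ as in~\eqref{eq:cell} and follow action $i$. Let $s_i$ grow at rate
$1$, and keep $o$ and the other $s_j$ fixed. This accounts exactly for the
motion of $y$, and leaves $e'=h_i(x)-h_i(\hat x)$. The point $x-(0,e)$ is
within $O(\delta)$ of $\hat x$. Comparing both terms with the value of $h_i$
there, \eqref{eq:contract} gives
\[
\tfrac{d}{dt}|e|_*\le-\lambda|e|_*+C\delta\qquad(e\ne0).
\]
When $s_i$ reaches $\delta$, reset it to $0$ and replace $\hat x$ by
$\tilde x=\nxt_i\hat x$. To represent the same state, add to $(o,e)$ the
vector
\[
\bigl(\hat x+\delta f_i(\hat x)-\tilde x\bigr)
+\sum_{j\ne i}s_j\bigl(f_j(\hat x)-f_j(\tilde x)\bigr).
\]
Its $y$-part is zero, and its $z$-part has $|\cdot|_*$-norm at most
$C\delta^2$. A constant $C$ valid in both estimates is computable from bounds
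on the $f_j$ and their derivatives on the box, and does not depend on
$\Gamma$.

Set $\Gamma=5C/\lambda$. Take $\delta_0\le1$ so small that
$Cm\delta_0\le\Gamma/2$ and that all points above, which are within
$O(\delta)$ of $\hat x$, lie in the box. The bound
$\delta(\Gamma-C\sum_js_j)$ is at least $\Gamma\delta/2$ and decreases at rate
$C\delta$. Whenever $|e|_*$ equals this bound, $|e|_*$ decreases at rate at
least $3C\delta/2$. At the reset, the bound grows by $C\delta^2$. So the bound
is preserved throughout. Exactly one reset occurs in the time interval
$(0,\delta]$. \qed

\paragraph{Proof of Theorem~\ref{thm:synth}.}
Each cell contains its lattice point and has diameter $O(\delta)$. For small
$\delta$, the points~\eqref{eq:cell} with $s=0$ already cover $S$. So Step~1
is possible with $\delta$ of order $\varepsilon$, which gives the number of
cells. Step~2 is a finite greatest fixpoint computation.

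By construction, $I\subseteq S$ and $I=\bigcup_iG_i$. If $\hat x\in V_i$ and
$x\in\cell(\hat x)$, then $N$ applications of Lemma~\ref{lem:cell} give
$\varphi_i^{[0,T]}(x)\subseteq\bigcup_{k\le N}\cell(\nxt_i^k\hat x)
\subseteq I$. So the output is an explicit solution.

Let $\tilde V$ be the set of points of $\Lambda\cap S^{+1}$ whose cell meets
$W(S^{-\varepsilon})$. These cells lie in $S$, since they have diameter at
most $\varepsilon$. Suppose $\hat x\in\tilde V$ and
$x\in\cell(\hat x)\cap W_i(S^{-\varepsilon})$. By Lemma~\ref{lem:cell} and
induction on $k\le N$,
\[
\varphi_i^{k\delta}(x)\in\cell(\nxt_i^k\hat x)\cap W(S^{-\varepsilon}),
\quad\text{and so}\quad\nxt_i^k\hat x\in\tilde V.
\]
Every $\hat x\in\tilde V$ has such a pair $x,i$. Hence $\tilde V\subseteq V$,
and $\hat x\in V_i$ for every such pair. As the cells cover $S$, this gives
$W_i(S^{-\varepsilon})\subseteq G_i$ and
$W(S^{-\varepsilon})\subseteq I$. \qed

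\subsection{Registers}

\paragraph{Proof of Lemma~\ref{lem:hold}.}
Work in the original unit of time, where cycles last at most $2h$. By
controllability there are a matrix $M$, an inner product with norm
$|\cdot|_*$, and $c>0$ such that $\langle r,(A+BM)r\rangle\le-2c|r|_*^2$.
Holding the input $Mr$ for time $t$ takes $r$ to
$r+t(A+BM)r+O(t^2|r|)$. If $h$ is small, this has norm at most $(1-ct)|r|_*$
for $t\le2h$.

Take a ball $|r|_*\le b$ that contains $\{|r|\le R_0\}$. Let $U$ be a finite
rational net for its image under $M$, so fine that rounding $Mr$ to $U$
changes the state at time $t\le2h$ by at most $ctb$. The ball is then a
controllable invariant. Let $R$ bound its maximum norm. \qed

\paragraph{Proof of Lemma~\ref{lem:write}.}
Since $\|A\|\le1/6$, the matrix $A=\log e^A$ is a convergent power series in
$e^A-\mathrm{Id}$. Every $e^A$-invariant subspace is therefore $A$-invariant.
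By Cayley--Hamilton, for any vector $b$, the vectors $e^{jA}b$ for $n$
consecutive integers $j$ span an $A$-invariant subspace containing $b$. As $b$
ranges over the columns of $B$, these subspaces span $\R^n$ by
controllability.

With switching times $0=s_0<s_1<\dots<s_L=L$, the state reached from $0$ is
\[
\Psi(a,s)=\sum_{j=1}^L\int_{s_{j-1}}^{s_j}e^{A(L-t)}Ba_j\,dt,
\qquad
\frac{\partial\Psi}{\partial s_j}=e^{A(L-s_j)}B(a_j-a_{j+1}).
\]
Choose the first inputs so that each column of $B$ equals $B(a_j-a_{j+1})$ for
$n$ consecutive indices $j$. Then $\partial\Psi/\partial s$ has rank $n$ at
$s_j=j$.

The matrix $\int_0^1e^{At}dt$ is invertible and commutes with $A$. So the same
spanning property shows that $n$ further real inputs, each held for time $1$,
can return the state to $0$. Append them, which preserves the rank. Scale all
inputs so that $|Ba_j|\le1/8$ and $|r|\le1/8$ along the trajectory.

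By the implicit function theorem, $\Psi(\tilde a,s)=r$ has a solution $s$ that
depends continuously on $(\tilde a,r)$ near $(a,0)$ and equals $(j)_j$ at that
point. Take a rational $\tilde a$ close enough to $a$, and $\rho$ small
enough. \qed

\paragraph{Proof of Lemma~\ref{lem:amp}.}
Let $\tau_k$ witness the $k$th relation. Apply $\pi$ to all signals, so that
they lie in $E$ and the bounds $4$ become $4\|\pi\|$. Constants $C$ depend
only on $A$ and $\Delta$, and may change from line to line. Suppose $b\ne0$.

\emph{Case $\operatorname{Re}\mu>0$.}
Fix $0<\lambda<\operatorname{Re}\mu$. Signals $x$ in $E$ satisfy
$|x(t-s)|\le Ce^{-\lambda s}|x(t)|$ for $s\ge0$. Hence $|d_k|\le C$ on
$(-\infty,\tau_k+1]$. Since $|d_k(\tau_{k+1})|\ge K$, a large $K$ forces
$\tau_{k+1}>\tau_k+1$. Therefore
\[
K\le|d_0(\tau_1)|\le\sum_k|e_k(\tau_1)|
\le C\sum_ke^{-\lambda(k-1)}\le C,
\]
which is false for large $K$.

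\emph{Case $\operatorname{Re}\mu=0$.}
Let $A_s$ be the semisimple part of $A$ on $E$. Then $e^{A_st}$ is bounded for
$t\in\R$. For a signal $x$ in $E$, the function
$\tilde x(t)=e^{-A_st}x(t)$ is a polynomial of degree less than $n$, and
$|x|/C\le|\tilde x|\le C|x|$.

Put $l_k=\tau_k-t_k+1\ge1$. The polynomials $\tilde e_k,\tilde d_k$ are
bounded by $C$ on $[t_k,t_k+l_k]$. All norms on polynomials of degree less
than $n$ are equivalent, so rescaling this interval gives
\begin{equation}\label{eq:poly}
|d_k(t)|\le C,\quad|\tilde e_k'(t)|\le C/l_k
\qquad\text{for }|t-t_k|\le(\Delta+2)l_k .
\end{equation}
We have $\tau_{k+1}\ge t_k$ and $|d_k(\tau_{k+1})|\ge K$. For large $K$ this
forces $\tau_{k+1}-t_k>(\Delta+2)l_k$, and so
$l_{k+1}>(\Delta+2)l_k-\Delta\ge2l_k$. Thus $l_k\ge2^{k-1}l_1\ge k$.

It follows that $t_1\ge t_k-\Delta l_k$ and $\tau_1\le t_k+l_k$, so
\eqref{eq:poly} holds on all of $[t_1,\tau_1]$. Therefore
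\[
K/C-C\le|\tilde d_0(\tau_1)-\tilde d_0(t_1)|
\le\sum_k|\tilde e_k(\tau_1)-\tilde e_k(t_1)|
\le C\sum_k\frac{l_1}{l_k}\le C .
\]
This too is false for large $K$. \qed

\subsection{The Reduction}

\paragraph{Proof of Lemma~\ref{lem:escape}.}
For $p\in X$ we have $\dist(p,Q)\le2R$. So the last constraint
of~\eqref{eq:safe} holds if $z_Q=0$ and $w\ge0$. It also holds if
$|z_Q|\le T$ and $w\ge2T$.

(i) Choose $Q\ni\Phi^Tp$. Play $\kw{commit}_Q$, with sign opposite to that of
$z_Q$, until the first sample with $w\ge2T$. During this phase $w<3T$, the
current point is $\Phi^wp$, and $|r|\le2R_1\le R$. Moreover,
\[
|z_Q|\le\min(w,T),\qquad\dist(\Phi^wp,Q)\le R\,|w-T| .
\]
Since $\min(w,T)+|w-T|/2=(T+w)/2$, the state stays in $S_0$. From then on play
\kw{rest}, with sign opposite to that of $z_0$ and with the inputs of
Lemma~\ref{lem:hold}. This keeps $|z_0|\le T$ and $|r|\le R$, and changes no
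other variable.

(ii) First let $w=0$ and $z=0$, and hold the action for time $T$. A move out
of another node lowers some token that does not belong to $q$, to at most
$1/16-T$. A \kw{rest} action ends with $|z_0|-w=T$. The action
$\kw{commit}_Q$ ends with $|z_Q|=w=T$ at a point of $\Phi^TH$, and so violates
the last constraint by at least $\omega/(4R)$.

Each constraint has the form $\psi\le0$ with $\psi$ $2$-Lipschitz, so
$\psi\le6\varepsilon$ on $S^{+\varepsilon}=S_0^{+3\varepsilon}$. The offsets
in $w,z$ and the shorter duration change the end state by $O(\varepsilon)$,
uniformly in $\nu$. The claim follows for small $\varepsilon$. \qed

\paragraph{Proof of Lemma~\ref{lem:ctrl}.}
Initial offsets in $w,z$ only translate the play, and
$S_0^{+\varepsilon}\subseteq S^{-\varepsilon}$. So it suffices to stay in
$S_0$ when initially $w=0$ and $z=0$. The start state is calm.

At the first sample that is not calm, the controller switches to the strategy
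of Lemma~\ref{lem:escape}(i). Until then it plays a move out of the node at
which the sample is calm. There is a choice in two cases.
\begin{itemize}
\item At a fork node, it takes the move with $y_0'=-1$ if $y_0\ge0$, and the
other move otherwise.
\item On arriving at a decision node at time $t$, it proceeds if the contents
satisfy $(\ell,\new)\ll_t\old$, and challenges otherwise. It repeats that move
for as long as the samples remain calm at this node.
\end{itemize}

\emph{Calm samples follow the graph.}
Suppose a move $q\to\tilde q$ leads from a sample calm at $q$ to another calm
sample. The two tokens that now exceed $7/8$ are among the tokens of $q$ and
$\tilde q$. The sum of one token of $q$ and one of $\tilde q$ is conserved by
the move, and is below $5/4$. So the new sample is calm at $q$ or at
$\tilde q$. The tokens of $q$ fall at rate $1$, so the time from arrival at
$q$ to arrival at the next node is at most $1/4+T<2$. Whatever the durations,
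a \kw{write} changes contents only in the way its command allows.

\emph{Calm samples satisfy $|r|\le K+1$.}
This needs proof only at waiting nodes. During a challenge, the contents of
$\ell,\new,\old$ do not change. At calm samples $|\ell|<2$ and $|\new|<1$, so
both are at most $4$ between these samples. If $|\pi\,\old|\ge K$ held at a
calm sample, its time would witness $(\ell,\new)\ll_t\old$, and the controller
would not have challenged. Hence $|\old|<K+1$.

\emph{The chosen moves are safe.}
During a move from a calm sample in $X$, we have
$|r|\le2(K+1)+T/2\le R_1$, and the tokens stay in $[-3/8,11/8]$. A move with
$y_0'=\pm\frac12$ keeps $|y_0|\le3/4$. A move with $y_0'=\pm1$ starts with
$y_0y_0'\le0$, so it keeps $|y_0|\le T$. The state therefore stays in $S_0$,
and the next sample is calm or has $p\in F$. So Lemma~\ref{lem:escape}(i)
applies when it is needed.

\emph{The final node is never reached.}
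Suppose it is. Then the controller proceeded at every check. Let $t_k$ be the
time of the $k$th decision, and let $e_k,d_k$ be the contents of $\ell,\new$
at that time. The content of $\old$ is then $d_{k-1}$, where $d_0$ is the
content of $u_0$ at $t_1$. Note that $d_1$ is the content of $u_1$. We have
$(e_k,d_k)\ll_{t_k}d_{k-1}$ and $t_{k+1}-t_k\le\Delta$. By calmness,
$|d_{k-1}(t_k)|<1$.

Consider an instruction $c_j:=c_j\pm1$ whose checks have numbers $k$ and
$k+1$. The write between them changes $g$ from $e_k$ to $u_{(j)}+e_{k+1}$. So
it adds $\pm(u_{(j)}+e_{k+1}-e_k)$ to $c_j$. In $\Pi$, the counters start as
exact multiples of their units. In $\Pi_\nu$, each counter equals some $e_k$
after its initial assertion, and we give it the integer value $0$ there.

Now consider any other assertion of $c_j=0$. Let $b$ be the integer value of
that counter under the instructions executed so far. The content of $c_j$ is
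$b\,u_{(j)}$ plus a signed sum of distinct earlier $e_k$. It is also the $e_k$
of the current check. Apply Lemma~\ref{lem:amp} to the chain starting at $d_0$
if $j=0$, and to the chain starting at $d_1$ otherwise. This gives $b=0$. All
assertions are therefore true, so $\nu$ is accepted, a contradiction. \qed

\paragraph{Proof of Lemma~\ref{lem:env}.}
Fix an accepting run. The environment keeps every sample honest until it wins.
By Lemma~\ref{lem:escape}(ii), we may assume that the controller always plays
a move out of the current node.

\emph{Tokens.}
On the $j$th moves of the four paths of a pulse train, the environment uses
the durations $1+\delta_j$, $1-\delta_j$, $1-\delta_j$, $1+\delta_j$, with
$|\delta_j|\le\theta$ chosen below. On all other moves it uses duration $1$.
For small $\varepsilon$, these lie in $[(1-\eta)T,(1-\varepsilon)T]$. Each
token of the train lies on one path of each sign, so the deviations cancel
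exactly by the end of the train. Tokens are thus within
$4\theta+\varepsilon\le1/16$ of their nominal values at every sample.

\emph{Forks.}
Choosing $\delta_2=-\delta_1$ in the pulse train of a fork changes the flag by
$\delta_1$. From $|y_0|\le\theta/2$, the environment can thus set $y_0$ to
either of $\pm\theta/2$. The flag stays within $\theta$ of its nominal value
at samples. At the fork node, the move whose rate has the sign of $y_0$ is
answered by the duration $(1-\varepsilon)T$. This gives
$|y_0|=(1-\varepsilon)T+\theta/2>T+3\varepsilon$. So the controller must take
the other move, and the environment can make the play follow the accepting
run.

\emph{Registers.}
Let $\kappa=1/(2R+2)$. The environment uses the durations of
Lemma~\ref{lem:write} to produce the following contents.
\begin{itemize}
\item In $\Pi_\nu$, the first nine writes set $u_0=\sigma\xi$, with
$\sigma=2^{-C_0(\nu+1)}$, and set the other registers to zero.
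\item The first check sets $u_1=\sigma_1\xi$, with
$0<\sigma_1\le\kappa\sigma$. Every later check sets $\new=\kappa\,\old$.
\item In an instruction, $\kw{write}(g)$ sets $g=0$, and
$\kw{write}(g,\pm c_j)$ adds $u_{(j)}$ to $g$. The write after the preamble
sets $u_0=0$. Hence $\ell=0$ at every decision.
\item In a challenge, all registers except $\new$ and $\old$ are set to zero.
The available writes allow this because $\ell=0$.
\end{itemize}
A write can be carried out if the contents before and after it have norm at
most $\rho/2$ during it. The registers then have norm at most $1/8+1/4$, so
the samples are honest.

We check that all contents are this small until the final node or a waiting
node is reached. In $\Pi_\nu$, the initial contents are erased within a fixed
time, so a small $\varepsilon$ suffices for them. The multiples of $\sigma\xi$
in $u_0,c_0,g$ have norm at most $(\nu+1)\sigma2^t|\xi(0)|$ at time $t$. They
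are erased, or a waiting node is reached, within time $O(\nu+1)$. So a large
$C_0$, independent of $\nu$, suffices for them. All other contents are
multiples of $\sigma_1\xi$. Their coefficients, and the time until the final
node or a waiting node is reached, are bounded in terms of the accepting run.
So a small $\sigma_1$ suffices for these.

\emph{The end of the play.}
If the controller never challenges, it reaches the final node. This node has
no moves, so Lemma~\ref{lem:escape}(ii) applies to every action. If it
challenges, it reaches the waiting cycle with $\old$ a nonzero multiple of
$\xi$, with $|\new|\le\kappa|\old|$, and with all other registers zero. The
samples are honest as long as $|\old|\le R+1$. The signal $\xi$ is unbounded
and grows by a factor of at most $2$ per cycle, so some sample has
$|\old|>R+1$. That sample is outside $S^{+\varepsilon}$. \qed

\paragraph{Proof of Theorem~\ref{thm:hard}.}
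By decreasing $\eta$, we may assume it is rational and at most $1/2$. The
problem for $\Pi_\nu$ is computable from $\nu$, since all constants of the
construction are fixed. Lemmas~\ref{lem:ctrl} and~\ref{lem:env} thus reduce
acceptance to the gap problem, which proves the first statement.

For the second, take the problem for $\Pi$ and a set $Y$ as in the statement.
For $0<\sigma\le2^{-C_0(\nu+1)}$, the two lemmas show that
$x(\nu,\sigma)\in Y$ exactly when $\nu$ is not accepted. These points are real
algebraic for rational $\sigma$, so membership in $Y$ is undecidable. If $Y$
were semialgebraic, then so would be
\[
\{\nu\in\R:\ x(\nu,\sigma)\in Y\text{ for all sufficiently small }\sigma>0\}.
\]
The accepted numbers would then form a finite or cofinite set, a
contradiction.

Lemma~\ref{lem:ctrl} holds against all durations in $[0,T]$, and
Lemma~\ref{lem:env} uses only durations in $J$. This gives the last
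claim. \qed

\subsection{The Dichotomy and Periodic Clocks}

\paragraph{Proof of Theorem~\ref{thm:main}.}
The invariant of an $\varepsilon$-optimal explicit solution is a semialgebraic
$\varepsilon$-approximation. So if (a) fails, Theorem~\ref{thm:hard} refutes
each of (b)--(e).

Assume (a), and write the dynamics of a problem as $x'=Mx+b_i$. Then
$c=\sup_{t\ge0}\|e^{Mt}\|$ is finite. By linearity,
\[
\{x+e^{Mt}e:\ x\in W(S^{-\varepsilon}),\ t\ge0,\ |e|\le\varepsilon/c\}
\]
is a controllable invariant contained in $S$. So $W(S)$ contains the
$\varepsilon/c$-neighborhood of the bounded set $W(S^{-\varepsilon})$, and a
finite union of rational cubes fits between the two sets. This proves (b).

If $A$ also has no undamped oscillation, the state space splits over the
rationals as $\ker M\oplus\operatorname{im}M$, and $M$ is Hurwitz on the
second summand. The Lyapunov equation gives a rational inner product
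satisfying~\eqref{eq:contract}. After this change of coordinates, with a
correspondingly smaller margin, Theorem~\ref{thm:synth} gives (d) and hence
(c). To decide the gap problem, test whether the center of the ball lies in
$I$. \qed

\paragraph{Proof of Proposition~\ref{prop:periodic}.}
Let $M$ be the drift matrix of the problem and $x_0$ the center of the ball.
Split the state space over the rationals into a part on which $M$ is nilpotent
and a part on which $e^{MT}$ is hyperbolic. On the first part, a cycle is a
rational map $x\mapsto e^{MT}x+\tilde b_i$ with unipotent linear part. The
states reachable from $x_0$ there lie in the lattice generated by the vectors
$e^{jMT}x_0$ and $e^{jMT}\tilde b_i$, with $j$ less than the dimension. On the
second part, take a rational grid through $x_0$ that comes within $\delta$ of
every point.

Form a finite graph on the resulting points in $S^{+1}$. Put an $i$-edge from
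$\hat x$ to $\tilde x$ if three conditions hold:
\begin{itemize}
\item $\varphi_i^T(\hat x)$ and $\tilde x$ agree on the first part;
\item a computed $\delta$-approximation of $\varphi_i^T(\hat x)$ is within
$(\|e^{MT}\|+2)\delta$ of $\tilde x$;
\item a computed finite rational set, within Hausdorff distance
$\varepsilon/4$ of $\varphi_i^{[0,T]}(\hat x)$, lies in $S$.
\end{itemize}
For small $\delta$, a run from $x_0$ that stays in $S^{-\varepsilon}$ rounds
to an infinite path from $x_0$.

Conversely, an infinite path from $x_0$ has one-step errors $\zeta_k$ of size
$O(\delta)$, all in the hyperbolic part. The recurrence
$e_{k+1}=e^{MT}e_k+\zeta_k$ has a solution of size $O(\delta)$, obtained by
summing the stable components forward and the unstable components backward.
The constants are computable. For small $\delta$, adding $e_k$ to the path
gives an exact run with the same actions, which starts in the ball and stays
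in $S^{+\varepsilon}$. The existence of an infinite path therefore decides the
gap problem. \qed

\end{document}
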